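# A square root rule for the boundary penalty of a monotone hazard estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isotonic least squares estimator of a nondecreasing hazard becomes consistent at zero if its cusum diagram is lifted by a penalty $\alpha$, but the order of the best penalty depends on how flat the unknown hazard is. We take for $\alpha$ the largest solution of $n\alpha=\sqrt{cK_n(\alpha)}$, where $K_n(\alpha)$ is the size of the first block of the estimator. If $c>1/2$, the mean squared error is within a constant factor of that of the best penalty, uniformly over classes that contain hazards of arbitrarily high order of flatness. The threshold is sharp. For $c\le1/2$ and regularly varying hazards, the estimator still converges in distribution at the right rate, but the ratio of the mean squared errors tends to infinity. We also determine the smallest order of this ratio that any estimator can achieve, on a scale of classes reaching from the constant to all monotone hazards, and attain it with a single estimator.

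## 1. Introduction

The value at zero of a hazard rate measures the risk that a new component fails at once. If the component ages, the hazard $h_0$ is nondecreasing, and it can be estimated by isotonic least squares without a smoothing parameter. At interior points, estimators of this type adjust to the local flatness of the function [4]. At zero they are inconsistent, and the known remedies bring the smoothing parameter back.

For a decreasing density, Woodroofe and Sun [19] proposed to penalize the value at the endpoint. Groeneboom and Jongbloed [8] did the same for the hazard, by lifting the cusum diagram by an amount $\alpha$. They show that the best $\alpha$ is of order $n^{-2/3}$ if $h_0'(0)>0$, and observe that it is of order $n^{-1/2}$ if $h_0$ is constant near zero. So even the order of the penalty is unknown in practice.

Data-driven boundary estimators for the density were given by Sun and Woodroofe [17] and by Kulikov and Lopuhaä [10]. They estimate a derivative whose order has to be specified in advance. As noted in [10, Section 5], a procedure designed for a nonzero first derivative has rate $n^{-7/18}$ instead of $n^{-2/5}$ at a quadratic boundary, and the opposite mistake gives $n^{-1/5}$ instead of $n^{-1/3}$. For regression, see [1], and also [5], where a bound on the range is tuned by an estimate of the global risk. General adaptive methods [11, 12] need no such specification. They lose a logarithmic factor in mean squared error, which over Hölder classes cannot be avoided [2, 11].

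In this paper we ask whether the penalized cusum diagram can itself tell how large its penalty should be. The penalty acts like $n\alpha$ extra failures at zero, and a block of $K$ failures has a fluctuation of order $\sqrt K$. This suggests the equation $n\alpha=\sqrt{cK_n(\alpha)}$, which is introduced in section 2. In section 3 we study it for Brownian motion, where the constant $1/2$ appears in an exact formula. In section 4 we prove an oracle inequality without logarithmic factor for $c>1/2$ (Theorem 4.1), find the limit distribution, and show that the inequality fails for $c\le1/2$ (Theorem 4.2). The constant in the inequality depends on a growth index $\rho$ of the hazard. In section 5 we show that the unavoidable price for not knowing the penalty is of order $1+\log\min(1/\rho,n)$, and that a modified rule pays no more, without knowing $\rho$ (Theorem 5.1). We treat the left endpoint, assume $h_0(0)>0$, and do not optimize the constant factors.

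Several ingredients have precedents. Guillou and Hall [9] select the threshold of Hill's estimator by the last crossing of a level by a diagnostic. Our growth condition plays the role of the self-similarity conditions used for confidence intervals [15]. Adaptation without logarithmic loss is known for convex regression functions at interior points [3]. The Markov process of section 3 is a continuous-time form of the recursion of Pitman and Ross [16], see also [14, Theorem 1.7], and comes from [7]. The modification in section 5 is of Lepski's type, and the lower bound there uses the argument of Brown and Low [2].

## 2. Least squares estimates with a data-driven penalty

Let $X_1,\dots,X_n$ be a sample from a distribution on $[0,\infty)$ with hazard $h_0$ and cumulative hazard $H_0$. Fix $a>0$ and $0<m<M$. For $0\le\rho\le1$, let $\mathcal H_\rho$ be the class of hazards that are nondecreasing on $[0,a]$ with values in $[m,M]$ there, are continuous at zero, and satisfy
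$$
\frac{H_0(x)}x-h_0(0)\le(1-\rho)\{h_0(x)-h_0(0)\},\qquad 0<x\le a. \tag{2.1}
$$

**Remark 2.1.** For $\rho=0$, condition (2.1) is no restriction. A member of $\mathcal H_0$ belongs to $\mathcal H_{1/2}$ if it is convex on $[0,a]$, and to $\mathcal H_{\delta/a}$ if it is constant on $[0,\delta]$. It belongs to some $\mathcal H_\rho$ with $\rho>0$ if $h_0(x)-h_0(0)$ is regularly varying at zero with index $\gamma>0$. Indeed, Karamata's theorem gives (2.1) near zero, and the monotonicity of $xh_0(x)-H_0(x)$ extends it to $(0,a]$ with a smaller $\rho$. The case $h_0'(0)>0$ of [8] has $\gamma=1$.

Let $\mathbb F_n$ be the empirical distribution function and $\mathbb H_n=-\log(1-\mathbb F_n)$, with $-\log0=\infty$. The estimator of [8], with penalty $\alpha>0$ at zero and no penalty at $a$, has the value
$$
\hat h_{n,\alpha}(0)=\min_{0<x\le a}\frac{\mathbb H_n(x-)+\alpha}{x}.
$$
Its first block ends at the largest minimizer $x_n(\alpha)$. Put $K_n(\alpha)=1+\#\{i:X_i<x_n(\alpha)\}$. This is a nondecreasing function of $\alpha$ with values in $\{1,\dots,n\}$. For $c>0$, define $\hat\alpha_n$ as the **largest solution** of
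$$
n\alpha=\sqrt{cK_n(\alpha)}. \tag{2.2}
$$
To compute it, iterate $\alpha\mapsto\sqrt{cK_n(\alpha)}/n$, starting at $\sqrt{c/n}$. The iterates decrease and reach a solution in at most $n$ steps. They stay above every $\alpha$ with $n^2\alpha^2\le cK_n(\alpha)$, so $\hat\alpha_n$ is also the largest $\alpha$ satisfying this inequality.

We compare with the risk of the best deterministic penalty,
$$
R_n^*(h_0)=\inf_{\alpha>0}E\{\hat h_{n,\alpha}(0)-h_0(0)\}^2 .
$$
Its order is given by the effective sample size
$$
k=k_n(h_0)=nh_0(0)\max\Big\{x\le a:\ H_0(x)-h_0(0)x\le\sqrt{h_0(0)x/n}\Big\}.
$$
If $h_0(x)-h_0(0)\asymp x^\gamma$, then $k\asymp n^{2\gamma/(2\gamma+1)}$. If $h_0$ is constant near zero, then $k\asymp n$.

Throughout, $C$ denotes a positive constant that may change from line to line, and $n\ge n_0\geq 5$. Both $C$ and $n_0$ may depend on $a,m,M,c$ and on fixed auxiliary parameters, but not on $n$, $h_0$ or $\rho$.

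It is convenient to measure time in numbers of failures. Put $\kappa=M/m$, $L=aM$, and
$$
t=nh_0(0)x,\qquad T=nh_0(0)a,\qquad S(t)=nH_0(x),\qquad D(t)=S(t)-t .
$$
Then $D$ is convex, $t\le S(t)\le\kappa t$ and $S(T)\le Ln$. Since $k=\max\{t\le T:D(t)\le\sqrt t\}$, we have $\kappa^{-2}\le k\le Ln$ and
$$
D(t)\le t/\sqrt k\quad(t\le k),\qquad D(t)\ge t/\sqrt k\quad(k<t\le T). \tag{2.3}
$$
The variables $H_0(X_i)$ are standard exponential. Let
$$
N(s)=\#\{i:nH_0(X_i)<s\},\qquad \Lambda(s)=-n\log\{1-N(s)/n\},
$$
and write $G(t)=\Lambda(S(t))-t=D(t)+\xi(t)$, where $\xi(t)=\Lambda(S(t))-S(t)$.

For a function $g$ on an interval $(0,U]$ or on $(0,\infty)$, put
$$
Z_g(p)=\min_t\frac{g(t)+p}{t},\qquad p>0,
$$
and let $\tau_g(p)$ be the largest minimizer. It exists almost surely for all the functions used below. The function $Z_g$ is increasing and concave, with right derivative $1/\tau_g$, so $\tau_g$ is nondecreasing and right-continuous. Writing $Z=Z_G$, $\tau=\tau_G$ and $\hat p=n\hat\alpha_n$, we have
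$$
\frac{\hat h_{n,p/n}(0)}{h_0(0)}-1=Z(p),\qquad
\hat p=\max\big\{p:\ p^2\le c\,[1+N(S(\tau(p)))]\big\}. \tag{2.4}
$$
Note that $\sqrt c\le\hat p\le\sqrt{cn}$.

The noise is controlled by $Q(s)=n-\{n-N(s)\}e^{s/n}$, since
$$
\Lambda(s)-s=-n\log\{1-Q(s)/n\}\ge Q(s). \tag{2.5}
$$
On the event $\Omega_n=\{\sup_{s\le Ln}|Q(s)|\le n/2\}$, the left side of (2.5) lies between $Q(s)/2$ and $2Q(s)$. The following bounds are proved in the appendix.

**Lemma 2.1.** *Let $h_0\in\mathcal H_0$. Then:*

(i) *For $y>0$ and $0<z\le1$, $P\{|Q(s)|\ge y+zs\text{ for some }s\le Ln\}\le Ce^{-yz/C}$.*

(ii) *For $p,x>0$, $P\{Z(p)\le-x/p\}\le Ce^{-x/C}$.*

(iii) *For all $p>0$, $\sqrt k\,Z(p)\le\Delta+p/\sqrt k$, where $\Delta=1+|\xi(k)|/\sqrt k$ satisfies $E[\Delta^3;\Omega_n]\le C$.*

(iv) *$P(\Omega_n^c)\le2e^{-n/C}$, and $E[\{2+Z(p)\}^3;\Omega_n^c]\le C(1+p)^3e^{-n/C}$ for $p>0$.*

All estimators whose risk we bound from above have relative error between $-1$ and $Z(C\sqrt n)$. By (iv), the event $\Omega_n^c$ contributes only an exponentially small amount to their moments of order at most three. We omit this contribution from now on.

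**Lemma 2.2.** *For all $h_0\in\mathcal H_0$ we have $C^{-1}\le k\,R_n^*(h_0)\le C$.*

*Proof.* The upper bound follows from Lemma 2.1 with $p=\sqrt k$.

For the lower bound put $p_0=(A+1)\sqrt k$. By (2.3), $D(t)\ge t/\sqrt k-\sqrt k$ for all $t\le T$. So $Z(p_0)<1/(2\sqrt k)$ implies $Q(s)<-A\sqrt k-s/(2\kappa\sqrt k)$ for some $s\le Ln$. By Lemma 2.1(i) we can fix $A$ so that this has probability at most $1/2$. Then $EZ(p)^2\ge1/(8k)$ for all $p\ge p_0$.

For $p\le p_0$ it suffices to show that $Z(p_0)\le-1/(C\sqrt k)$ with probability at least $1/C$. The variable $Q(S(k))$ is a sum of independent centered variables bounded by $e^L$, and has variance at least $k$. If $k$ exceeds a suitable constant $k_0$, the Berry–Esseen theorem shows that $\Omega_n\cap\{Q(S(k))\le-2(A+3)\sqrt k\}$ has probability at least $1/C$. On this event $Z(p_0)\le\{G(k)+p_0\}/k\le-1/\sqrt k$. If $k\le k_0$, then $2p_0\le T$ for $n\ge n_0$. With probability $e^{-S(2p_0)}\ge1/C$ we then have $N(S(2p_0))=0$, and hence $Z(p_0)\le-1/2$. ∎

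The next lemma says that an error in the cusum diagram can be compensated by a slightly larger penalty.

**Lemma 2.3.** *Let $0<d<1$ and $t_0=\tau_{g_1}(p)$. If $|g_1-g_2|\le d^2p/2$ on $(0,t_0]$, then $\tau_{g_2}((1+d)p)>(1-d)t_0$.*

*Proof.* For $t\le(1-d)t_0$, the minimizing property of $t_0$ gives
$$
\frac{g_2(t)+(1+d)p}{t}-\frac{g_2(t_0)+(1+d)p}{t_0}\ge dp\Big\{\frac{1-d/2}{t}-\frac{1+d/2}{t_0}\Big\}.
$$
This is positive, since $(1-d)(1+d/2)<1-d/2$. ∎

## 3. The square root rule for Brownian motion

The analogue of $\hat p$ for a function $g$ is
$$
\pi_c(g)=\max\{p>0:\ p^2\le c\,\tau_g(p)\}.
$$
Because $\tau_g$ is nondecreasing, equality holds at the maximum.

Let $W$ be standard Brownian motion, considered on $(0,U]$, where $U=\infty$ is allowed. Then $B(u)=uW(1/u)$ is a Brownian motion, and $\{W(t)+p\}/t=B(u)+pu$ for $u=1/t$. So time inversion turns the penalty into a slope. We use Groeneboom's theorem [7, Theorem 2.1] in the following form (see also [14, Section 2]). As a process in $p$, the first location of the minimum of $B(u)+pu$ over $u\ge0$ equals $\sum_{p_i>p}\chi_i^2/p_i^2$. Here $(p_i)$ is a Poisson process with intensity $dp/p$, and the $\chi_i^2$ are independent chi-squared marks with one degree of freedom. Applied to $B(1/U+\cdot)-B(1/U)$, this gives
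$$
\frac1{\tau_W(p)}=\frac1U+\sum_{p_i>p}\frac{\chi_i^2}{p_i^2}. \tag{3.1}
$$

Fix $p_0>0$ and put $Y_s=p^2/\tau_W(p)$ for $p=p_0e^{-s}$, $s\ge0$. We take the right-continuous version. By (3.1), $Y$ is a Markov process which decays exponentially at rate $2$ and makes chi-squared jumps at rate $1$. Its generator is
$$
\mathcal Lf(y)=-2yf'(y)+Ef(y+\chi^2)-f(y).
$$
Let $\sigma_c=\inf\{s:Y_s\le c\}$. All jumps are upward, so $Y_{\sigma_c}=c$ if $Y_0\ge c$.

**Lemma 3.1.** *For every $c>0$, $\sigma_c$ is almost surely finite. If $c>1/2$ and $y\ge c$, then*
$$
E_y\,e^{2\sigma_c}=\frac{y-1/2}{c-1/2}, \tag{3.2}
$$
*and $E_y\,e^{q\sigma_c}\le Cy^2$ for some $q=q(c)>2$. If $c>(1+\sqrt3)/2$, one can take $q=4$.*

*Proof.* We have $\mathcal Ly=1-2y$ and $\mathcal Ly^2=3+2y-4y^2$. Dynkin's formula applies to polynomials, since $Y$ is dominated by a compound Poisson process with moments of all orders.

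Let $1/2<b<c$, $\eta=(2b-1)/5$ and $f(y)=y-b+\eta y^2$. Then
$$
\mathcal Lf+2f=1-2b+\eta(3+2y-2y^2)\le-\eta(1+y^2).
$$
Hence $\mathcal Lf+qf\le0$ for some $q>2$. Since $f\ge f(c)>0$ on $[c,\infty)$, the process $e^{qs}f(Y_s)$ stopped at $\sigma_c$ is a positive supermartingale, and $E_ye^{q\sigma_c}\le f(y)/f(c)$. For $c>(1+\sqrt3)/2$ use instead $f(y)=y^2-y-\frac12$, which satisfies $\mathcal Lf=-4f$.

The process $e^{2s}(Y_s-\frac12)$ is a martingale, so
$$
y-\tfrac12=(c-\tfrac12)E_y[e^{2\sigma_c};\sigma_c\le s]+E_y[e^{2s}(Y_s-\tfrac12);\sigma_c>s].
$$
The last term is at most $Ce^{-(q-2)s}f(y)$, and (3.2) follows.

Finally let $c\le1/2$. The process reaches $[0,1]$ from every starting point. From there it reaches $[0,c]$ if it does not jump during a time $\frac12\log(1/c)$, which has probability $\sqrt c$. The strong Markov property gives $\sigma_c<\infty$. ∎

**Corollary 3.1.** *For $W$ on $(0,U]$ with $U<\infty$, we have $0<\pi_c(W)\le\sqrt{cU}$ almost surely. If $c>1/2$, then*
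$$
E\,\pi_c(W)^{-2}=\frac1{U(c-1/2)},\qquad P\{\pi_c(W)<\epsilon\sqrt{cU}\}\le C\epsilon^{q(c)}\quad(\epsilon>0).
$$

*Proof.* Take $p_0=\sqrt{cU}$. Then $\pi_c(W)=p_0e^{-\sigma_c}$, and by (3.1) the variable $Y_0-c$ is nonnegative with mean $1/2$ and variance $3/4$. Now apply Lemma 3.1. ∎

## 4. Risk and limit distribution of the estimate

We first show that $\hat p$ is rarely much smaller than $\sqrt k$. This needs no growth condition.

**Lemma 4.1.** *Let $c>1/2$. There is a $q>2$ such that $P\{\hat p<\epsilon\sqrt k\}\le C\epsilon^q$ for all $\epsilon>0$ and $h_0\in\mathcal H_0$. If $c=2$, every $q<4$ has this property.*

*Proof.* Choose $c'\in(1/2,c)$, with $c'=3/2$ if $c=2$. Choose $d>0$ with $c(1-2d)\ge c'(1+d)^2$, and let $\delta>0$ be small. We may assume that $\epsilon$ is small and, since $\hat p\ge\sqrt c$, that $\epsilon\sqrt k>\sqrt c$. Put $p_1=\epsilon^{1-\delta}\sqrt k$ and $p_2=\epsilon^\delta\sqrt k$.

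Let $W$ be the Brownian motion of Lemma A.1 in the appendix. We claim that, outside an event of probability $C\epsilon^4$,
$$
|G(t)-W(t)|\le\tfrac12d^2p,\qquad N(t)\ge t-dp^2/c' \tag{4.1}
$$
for all $p\in[p_1,p_2]$ and $t\le p^2/c'$.

First fix $p$. We have $t\le k$, so $S(t)-t=D(t)\le2\epsilon^\delta p$ by (2.3). Write
$$
G(t)-W(t)=D(t)+\{\Lambda(S(t))-S(t)-W(S(t))\}+\{W(S(t))-W(t)\}.
$$
Lemma A.1 with $\omega=\epsilon^{-\delta}/2$ controls the second term and the count $N(t)$. Inequality (A.2) with $\theta=2\epsilon^\delta$ controls the third term. So (4.1) holds for this $p$, even with both tolerances divided by four, except with probability $C\epsilon^5$. Applying this to the $O(\log(1/\epsilon))$ values $p=2^{-j}p_2\ge p_1$ proves the claim.

Now consider $W$ on $(0,p_2^2/c']$ and put $p=\pi_{c'}(W)$, so that $p\le p_2$ and $\tau_W(p)=p^2/c'$. By Corollary 3.1, $P(p<p_1)\le C\epsilon^{(1-2\delta)q(c')}$. If $p\ge p_1$ and (4.1) holds, Lemma 2.3 gives $\tau((1+d)p)>(1-d)p^2/c'$. Hence
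$$
c\,N\big(S(\tau((1+d)p))\big)\ge c(1-2d)p^2/c'\ge(1+d)^2p^2 .
$$
By (2.4), $\hat p\ge p\ge\epsilon\sqrt k$. The lemma follows by taking $\delta$ small enough. ∎

The growth condition prevents $\hat p$ from being much larger than $\sqrt k$.

**Lemma 4.2.** *Let $c>0$, $\rho>0$ and $h_0\in\mathcal H_\rho$. Then $P\{\hat p>y\sqrt k,\ \Omega_n\}\le Ce^{-\rho^2y^2/C}$ for all $y>0$.*

*Proof.* We may assume that $y\ge y_0/\rho$ for a large constant $y_0$. Then $u=y^2k/(8c\kappa)$ exceeds $\max(k,1)$. Put $z=\rho/(32\kappa^2\sqrt k)$, so that $4\kappa z\le\min\{1,\rho/(8\sqrt k)\}$. By Lemma 2.1(i), $|Q(s)|<z(u+s)$ for all $s\le Ln$, except with probability $Ce^{-\rho^2y^2/C}$. On $\Omega_n$ we then have, for all $t\le T$,
$$
|\xi(t)|\le4\kappa z\max(t,u),\qquad N(S(t))\le\Lambda(S(t))\le2\kappa\max(t,u).
$$

Suppose in addition that $\hat p>y\sqrt k$, and put $\hat t=\tau(\hat p)$. By (2.4), $8c\kappa u<\hat p^2\le3c\kappa\max(\hat t,u)$. So $\hat t>2u$ and $\hat p/\hat t\le3c\kappa/\hat p$.

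Condition (2.1) reads $tD'(t)-D(t)\ge\rho tD'(t)$. With (2.3) and $D'(t)\ge D(t)/t$, it gives $(D(t)/t)'\ge\rho/(t\sqrt k)$ for almost all $t\in(k,T)$. Therefore
$$
0\ge\frac{G(\hat t)+\hat p}{\hat t}-\frac{G(\hat t/2)+\hat p}{\hat t/2}
\ge\frac{\rho\log2}{\sqrt k}-8\kappa z-\frac{\hat p}{\hat t}
\ge\frac1{\sqrt k}\Big(\frac\rho4-\frac{3c\kappa}y\Big).
$$
This is impossible if $y_0>12c\kappa$. ∎

**Theorem 4.1.** *Let $c>1/2$. There is an $r>2$ such that, for all $\rho\in(0,1]$, $h_0\in\mathcal H_\rho$ and $n\ge n_0$,*
$$
E\big|\sqrt k\{\hat h_{n,\hat\alpha_n}(0)-h_0(0)\}\big|^r\le C\rho^{-r}.
$$
*Consequently,*
$$
E\{\hat h_{n,\hat\alpha_n}(0)-h_0(0)\}^2\le C\rho^{-2}R_n^*(h_0).
$$

*Proof.* Take $q$ from Lemma 4.1 and $2<r<\min(q,3)$. Lemmas 2.1(iii) and 4.2 give $E\{\sqrt kZ(\hat p)\}_+^r\le C\rho^{-r}$.

For the negative part put $p_j=2^{-j}\sqrt k$ for $j\ge0$, and $p_{-1}=\infty$. On $\{p_j\le\hat p<p_{j-1}\}$ we have $\sqrt kZ(\hat p)_-\le2^jp_jZ(p_j)_-$, because $Z$ is increasing. For $v>r$, Hölder's inequality gives
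$$
E\{\sqrt kZ(\hat p)_-\}^r\le\sum_{j\ge0}2^{jr}\,\|p_jZ(p_j)_-\|_v^r\;P(\hat p<p_{j-1})^{1-r/v}. \tag{4.2}
$$
By Lemma 2.1(ii), the norms are bounded for each $v$. By Lemma 4.1, the sum is therefore bounded if $1/q+1/v<1/r$, which holds for large $v$. The last assertion follows from Lemma 2.2. ∎

In particular, one rule has mean squared error of order $n^{-2/3}$ if $h_0'(0)>0$, of order $n^{-2\gamma/(2\gamma+1)}$ if $h_0(x)-h_0(0)\sim Ax^\gamma$ with $A>0$, and of order $n^{-1}$ if $h_0$ is constant near zero. The next theorem shows that the condition on $c$ cannot be weakened.

**Theorem 4.2.** *Let $c>0$ and $h_0\in\mathcal H_0$, and let $h_0(x)-h_0(0)$ be regularly varying at zero with index $\gamma\in(0,\infty)$. Put $V(t)=W(t)+t^{1+\gamma}$ for $t>0$, $\pi=\pi_c(V)$ and $\zeta=Z_V(\pi)$. Then, as $n\to\infty$:*

(i) *We have*
$$
\Big(\frac{n\hat\alpha_n}{\sqrt k},\ \sqrt k\Big\{\frac{\hat h_{n,\hat\alpha_n}(0)}{h_0(0)}-1\Big\}\Big)\stackrel{\mathcal D}\longrightarrow(\pi,\zeta).
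$$

(ii) *We have $k\,E\{\hat h_{n,\hat\alpha_n}(0)/h_0(0)-1\}^2\to E\zeta^2$, and $E\zeta^2$ is finite if and only if $c>1/2$. For $c\le1/2$, the ratio of the mean squared error to $R_n^*(h_0)$ tends to infinity.*

*Proof.* We start with the limit process. Let $\mathcal E_u=\{|W(t)|\le t\text{ for all }t\ge u\}$, so that $P(\mathcal E_u)\to1$ as $u\to\infty$. On $\mathcal E_u$, for $p^2\ge2cu$, $t\ge p^2/c$ and $t'=p^2/(2c)$,
$$
\frac{V(t)+p}t-\frac{V(t')+p}{t'}\ge(2^\gamma-1)u^\gamma-2-\sqrt{2c/u}.
$$
So, if $u$ is large enough,
$$
c\,\tau_V(p)<p^2\quad\text{for all }p\ge\sqrt{2cu},\quad\text{on }\mathcal E_u. \tag{4.3}
$$
Hence $\pi<\infty$. Restricting $V$ to $(0,U]$ cannot increase $\tau_V$, and on $(0,U]$ the laws of $V$ and $W$ are equivalent by the Cameron–Martin theorem. So Corollary 3.1 gives $\pi>0$.

By (3.1), $\tau_W$ is a step function with locally finitely many jumps. Almost surely no jump point $p_i$ satisfies $p_i^2=c\tau_W(p_i)$, since $\tau_W(p_i)$ is determined by the marked points to the right of $p_i$, and given these, $p_i$ has a continuous distribution. Both properties pass to $V$ on $(0,U]$, and then to $V$ on $(0,\infty)$ by letting $U\to\infty$. Thus $\tau_V$ is constant near $\pi$, which gives $\pi_{c'}(V)\to\pi$ as $c'\uparrow c$. Right-continuity of $\tau_V$ gives the same as $c'\downarrow c$.

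(i) We have $k\to\infty$, $k/n\to0$ and $D(k)=\sqrt k$ for large $n$. By regular variation, $D(kt)/\sqrt k\to t^{1+\gamma}$ uniformly on bounded intervals. Take $W$ from Lemma A.1, and put
$$
G_n(t)=G(kt)/\sqrt k,\qquad V_n(t)=W(kt)/\sqrt k+t^{1+\gamma},\qquad\hat\pi=\hat p/\sqrt k.
$$
Each $V_n$ has the law of $V$. Lemma A.1 with $p=\sqrt k$ and (A.2) show that
$$
G_n(t)-V_n(t)\to0,\qquad N(S(kt))/k-t\to0, \tag{4.4}
$$
uniformly on bounded intervals, in probability.

Fix $0<c'<c<c''$ and a small $d>0$. Apply Lemma 2.3 with $g_1=V_n$, $g_2=G_n$ and $p=\pi_{c'}(V_n)$. As at the end of the proof of Lemma 4.1, we get $\hat\pi\ge\pi_{c'}(V_n)$ with probability tending to one. By this bound, Remark 2.1 and Lemma 4.2, both $\hat\pi$ and $1/\hat\pi$ are $O_P(1)$. Equations (2.2) and (4.4) now give $\tau_{G_n}(\hat\pi)=\hat\pi^2/c+o_P(1)$. Lemma 2.3 with the roles reversed shows that, with probability tending to one,
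$$
\tau_{V_n}((1+d)\hat\pi)>(1-d)\tau_{G_n}(\hat\pi)\ge(1+d)^2\hat\pi^2/c'',
$$
so that $\hat\pi\le\pi_{c''}(V_n)$. Letting $c',c''\to c$ yields $\hat\pi-\pi_c(V_n)\to0$ in probability.

The minimizers $\tau_{G_n}(\hat\pi)$ and $\tau_{V_n}(\hat\pi)$ are bounded away from zero and infinity in probability. So (4.4) gives $Z_{G_n}(\hat\pi)-Z_{V_n}(\hat\pi)\to0$ in probability. Since $\sqrt kZ(\hat p)=Z_{G_n}(\hat\pi)$ and $Z_V$ is continuous, (i) follows.

(ii) For $c>1/2$, Theorem 4.1 supplies uniform integrability. For $c\le1/2$ it suffices, by Fatou's lemma and Lemma 2.2, to prove $E\zeta^2=\infty$. For $p>\pi$ we have $1/\tau_V(p)>c/p^2$. On $\{\pi<1\}$, therefore,
$$
c\Big(\frac1\pi-1\Big)\le\int_\pi^1\frac{dp}{\tau_V(p)}=Z_V(1)-\zeta\le W(1)+2-\zeta .
$$
So it is enough to prove $E\pi^{-2}=\infty$.

Consider $W$ on $(0,\infty)$, put $p_0=\sqrt{2u}$, and let $F=\mathcal E_u\cap\{\tau_W(p_0)\le u\}$. By (3.1), $P\{\tau_W(p_0)\le u\}$ is positive and does not depend on $u$. Fix $u$ so large that $P(F)>0$ and that (4.3) holds with $c=1$.

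The event $F$ is determined by the path of $B$ up to the time $1/\tau_W(p_0)$ at which $B(v)+p_0v$ is minimal. By Williams' decomposition [18], the increments of a Brownian motion with positive drift after its minimum are independent of the path before it. These increments determine $1/\tau_W(p)-1/\tau_W(p_0)$ for $p\le p_0$. Hence, given $F$ and $Y_0$, the process $Y$ is still the Markov process of section 3, and $Y_0\ge2$ on $F$.

Moreover $\tau_V\le\tau_W$, because $\{V(t)-W(t)\}/t$ is increasing. For every $c'\in(1/2,1)$ we thus have $\pi\le\pi_{c'}(V)\le p_0e^{-\sigma_{c'}}$ on $F$. By (3.2),
$$
E\pi^{-2}\ge\frac{P(F)}{p_0^2}\cdot\frac{3/2}{c'-1/2}.
$$
Now let $c'\downarrow1/2$. ∎

**Remark 4.1.** Part (i) gives
$$
n\hat\alpha_n\{\hat h_{n,\hat\alpha_n}(0)/h_0(0)-1\}\stackrel{\mathcal D}\longrightarrow\pi\zeta .
$$
The limit depends only on $c$ and $\gamma$. If $h_0'(0)>0$, the left side is therefore asymptotically pivotal, and no estimate of $h_0'(0)$ is needed. At interior points, normalization by block size is known to have the same effect [6].

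## 5. Estimates for arbitrary monotone hazards

If $\rho$ is small, the hazard may have a narrow dip at zero followed by a long flat part, and the largest solution of (2.2) may overlook the dip. To guard against this, we also inspect smaller penalties, with a margin that grows with the distance from $\hat\alpha_n$. Take $c=2$ and define
$$
\tilde h_n(0)=\min_{0<\alpha\le\hat\alpha_n}\hat h_{n,\alpha}(0)\Big\{1+\frac{20}{n\alpha}\log\frac{\hat\alpha_n}\alpha\Big\}. \tag{5.1}
$$
Since $\alpha\mapsto\hat h_{n,\alpha}(0)$ increases continuously from zero, this is again the estimator of [8] for a data-driven penalty. The logarithm in (5.1) is measured from $\hat\alpha_n$ rather than from $n^{-1/2}$, which is why no factor $\log n$ appears for fixed $\rho>0$.

**Theorem 5.1.** *Put $\ell_n(\rho)=1+\log\min(1/\rho,n)$. For all $\rho\in[0,1]$ and $n\ge n_0$:*

(i) *The estimator (5.1), which does not depend on $\rho$, $m$ or $M$, satisfies*
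$$
\sup_{h_0\in\mathcal H_\rho}\frac{E\{\tilde h_n(0)-h_0(0)\}^2}{R_n^*(h_0)}\le C\,\ell_n(\rho).
$$

(ii) *Every estimator $\hat\theta_n$ of $h_0(0)$ satisfies*
$$
\sup_{h_0\in\mathcal H_\rho}\frac{E\{\hat\theta_n-h_0(0)\}^2}{R_n^*(h_0)}\ge C^{-1}\ell_n(\rho).
$$

*Proof.* (i) Write $\ell=\ell_n(\rho)$. The relative error of (5.1) is $\tilde Z(\hat p)$, where
$$
1+\tilde Z(b)=\min_{0<p\le b}\{1+Z(p)\}\Big\{1+\frac{20}p\log\frac bp\Big\}.
$$
By Lemma 2.2 we have to show that $kE\tilde Z(\hat p)^2\le C\ell$.

For the positive part insert $p=\min(\hat p,\sqrt{k\ell})$. On $\Omega_n$ we have $1+Z(p)\le\{\Lambda(S(T))+\sqrt{2n}\}/T\le C$. So Lemma 2.1(iii) gives
$$
\sqrt k\,\tilde Z(\hat p)\le\Delta+\sqrt\ell+C\ell^{-1/2}\log_+(\hat p/\sqrt k).
$$
Also $E[\log_+^2(\hat p/\sqrt k);\Omega_n]\le C\ell^2$. This follows from Lemma 4.2 if $\rho\ge1/n$, and from $\hat p/\sqrt k\le C\sqrt n$ otherwise. Hence $kE\tilde Z(\hat p)_+^2\le C\ell$.

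For the negative part, note that $\tilde Z$ is nondecreasing. Indeed, replacing $b$ by $b'>b$ increases the terms with $p\le b$, and the new terms are at least $1+Z(b)\ge1+\tilde Z(b)$. We show below that
$$
P\{\tilde Z(b)<-x/b\}\le Cx^{-5},\qquad b\le\sqrt k,\quad x\ge1. \tag{5.2}
$$
Then (4.2) applies to $\tilde Z$ with $r=2$, $v=4.5$ and $q=3.9$, and gives $kE\tilde Z(\hat p)_-^2\le C$.

To prove (5.2), observe that $N$ has intensity $1/w$, where $w=n/(n-N(s))$, and that a jump of $\Lambda$ at $s$ has size at least $w$. As long as $N(s)\le n/2$ we have $w\le2$, so for $\theta>0$,
$$
\frac{1-e^{-\theta w}}w\ge\frac{1-e^{-2\theta}}2\ge\frac\theta{1+2\theta}.
$$
Thus $\exp\{\theta s/(1+2\theta)-\theta\Lambda(s+)\}$, stopped when $N(s+)$ first exceeds $n/2$, is a supermartingale. The maximal inequality yields
$$
P\big\{(\Lambda(s)+p)(1+2\theta)<s\text{ for some }s\text{ with }N(s)\le n/2\big\}\le e^{-\theta p}. \tag{5.3}
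$$

On the event in (5.2) we have $z=x/b<1$. Since $S(t)\ge t$, there are $p\le b$ and $s\le Ln$ with
$$
\{\Lambda(s)+p\}\{1+20p^{-1}\log(b/p)\}<(1-z)s .
$$
Suppose first that $N(s)\le n/2$. Put $b_j=2^{-j}b$ and choose $j\ge1$ with $b_j<p\le b_{j-1}$. Then the event in (5.3) occurs with $b_j$ in place of $p$ and $2\theta=10(j-1)(\log2)/b_j+z$. The total probability of these events is at most
$$
\sum_{j\ge1}2^{-5(j-1)}\exp(-x2^{-j-1})\le Cx^{-5}.
$$
Suppose next that $N(s)>n/2$. Then $s>\Lambda(s)>n/2$, and (2.5) gives $Q(s)<-zs\le-zn/4-zs/2$. By Lemma 2.1(i) and $b^2\le Ln$, this has probability at most $Ce^{-x^2/C}$. This proves (5.2).

(ii) Put $\rho'=\max(\rho,n^{-1/2})$ and $\ell'=\log(e/\rho')$, so that $\ell'\ge\ell_n(\rho)/2$. Define $\delta>0$ by $\delta^2=\ell'/(nMa\rho')$. Let $h_1\equiv M$, and let $h_2$ equal $M(1-\delta)$ on $[0,\rho'a]$ and $M$ elsewhere. For $n\ge n_0$ we have $\delta\le1/2$, and both hazards belong to $\mathcal H_{\rho'}\subset\mathcal H_\rho$. Their effective sample sizes are $nMa$ and at least $nma\rho'$. By Lemma 2.2, $R_n^*(h_1)\le C/n$ and $R_n^*(h_2)\le C/(n\rho')$.

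Let $f_1,f_2$ be the corresponding densities, and put $g=2h_2-h_1\ge0$. Then
$$
\int\frac{f_2^2}{f_1}=\int_0^\infty\Big\{g+\frac{(h_2-h_1)^2}{h_1}\Big\}(x)\,e^{-\int_0^xg}\,dx\le1+M\delta^2\rho'a .
$$
So the likelihood ratio of the sample has second moment at most $e^{\ell'}=e/\rho'$ under $h_1$. Let $J$ be the supremum in (ii). By the Cauchy–Schwarz inequality,
$$
M\delta\le E_{h_2}|\hat\theta_n-h_2(0)|+E_{h_2}|\hat\theta_n-h_1(0)|
\le\sqrt{JR_n^*(h_2)}+\sqrt{eJR_n^*(h_1)/\rho'}\le C\sqrt{\frac J{n\rho'}} .
$$
Hence $J\ge\ell'/C$. ∎

## Appendix

*Proof of Lemma 2.1.* The process $Q(s+)$ is the sum of the $n$ independent centered martingales $1-e^{s/n}1\{nH_0(X_i)>s\}$. For $s\le Ln$ these are bounded by $e^L$, and their variances add up to $n(e^{s/n}-1)\in[s,e^Ls]$. Doob's inequality and Bernstein's bound on the moment generating function give
$$
P\Big\{\sup_{s'\le s}|Q(s')|\ge y\Big\}\le2\exp\Big\{-\frac{y^2}{C(s+y)}\Big\},\qquad s\le Ln. \tag{A.1}
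$$

(i) Apply (A.1) on $[0,y/z]$ with level $y$, and for $j\ge1$ on $[2^{j-1}y/z,2^jy/z]$ with level $2^{j-1}y$, intersecting each interval with $[0,Ln]$. This gives the bound $2\sum_{j\ge0}\exp(-2^jyz/C)$, which implies (i), since a probability is at most one.

(ii) As $Z>-1$, we may assume $z=x/p<1$. If $Z(p)\le-z$, then $\Lambda(S(t))+p\le(1-z)t\le(1-z)S(t)$ for some $t$. By (2.5), $Q(s)\le-p-zs$ for $s=S(t)$. Now use (i).

(iii) Insert $t=k$ in the definition of $Z(p)$, and use (2.3), (A.1) and $k\ge\kappa^{-2}$.

(iv) The first bound follows from (A.1). Let $t_5=\min\{T,nh_0(0)X_{(5)}\}$. Then $\Lambda(S(t_5))\le C$, so $1+Z(p)\le(C+p)/t_5$. If $t_5<T$, then $\kappa t_5\ge nH_0(X_{(5)})$, and the latter is stochastically larger than a Gamma(5) variable. Hence $Et_5^{-4}\le C$, and Hölder's inequality completes the proof. ∎

We use the standard oscillation bound for Brownian motion. For fixed $A,\eta>0$ and all $p>0$, $0<\theta\le1$,
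$$
P\big\{|W(s)-W(s')|>\eta p\text{ for some }s,s'\le Ap^2\text{ with }|s-s'|\le\theta p^2\big\}\le C\theta^{-1}e^{-1/(C\theta)}. \tag{A.2}
$$

**Lemma A.1.** *For each $n$, the sample and a standard Brownian motion $W$ can be constructed on one probability space so that the following holds. For all $A,\eta,\nu>0$ there is a $C$ such that, whenever $1\le\omega\le p\le A\sqrt n/\omega$,*
$$
\sup_{s\le Ap^2}|\Lambda(s)-s-W(s)|\le\eta p\quad\text{and}\quad\sup_{s\le Ap^2}|N(s)-s|\le\eta p^2,
$$
*except with probability $C\omega^{-\nu}$.*

*Proof.* Mason and van Zwet [13] construct a uniform empirical distribution function $\mathbb U_n$ and a Brownian bridge $B_n$ such that, for a universal constant $C_0$, all $1\le v\le n$ and all $x>0$,
$$
P\Big\{\sup_{u\le v/n}\big|n(\mathbb U_n(u)-u)-\sqrt nB_n(u)\big|>C_0\log v+x\Big\}\le C_0e^{-x/C_0}.
$$
We take $1-e^{-H_0(X_i)}$ as the uniform sample, and write $\sqrt nB_n(u)=W(nu)-uW(n)$. We may assume that $\omega$ is large, so that $1\le Ap^2\le\min(1,L)n$.

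Put $\mu(s)=n(1-e^{-s/n})$, so that $N(s)-\mu(s)=e^{-s/n}Q(s)$. Then $\Lambda(s)-s-W(s)$ is the sum of the following four terms, which we bound uniformly for $s\le Ap^2$.

1. The coupling error $N(s)-\mu(s)-\sqrt nB_n(\mu(s)/n)$ exceeds $\eta p/4$ in absolute value with probability at most $Cp^Ce^{-p/C}$.
2. The term $-\mu(s)W(n)/n$ is at most $A^2(p/\omega)|W(n)|/\sqrt n$ in absolute value. This exceeds $\eta p/4$ with probability at most $2e^{-\omega^2/C}$.
3. The term $W(\mu(s))-W(s)$ is covered by (A.2) with $\theta=C/\omega^2$, since $0\le s-\mu(s)\le s^2/(2n)\le Cp^2/\omega^2$.
4. The remaining term is $-n\log\{1-Q(s)/n\}-e^{-s/n}Q(s)$. By (A.1), $|Q(s)|\le p\sqrt\omega\le n/2$ except with probability $2e^{-\omega/C}$. Its absolute value is then at most $\{Q(s)^2+s|Q(s)|\}/n\le C/\omega+Cp\,\omega^{-3/2}\le\eta p/4$.

On the event used for the fourth term we also have $|N(s)-s|\le p\sqrt\omega+Cp^2/\omega^2\le\eta p^2$. Since $p\ge\omega$, all the exceptional probabilities are at most $C\omega^{-\nu}$. ∎
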